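# Attractors do not compose: dynamical universality of rank-1 gluings of two-neuron threshold-linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gluing rules express the fixed points of a modular, inhibition-dominated threshold-linear network (TLN) through those of its components. Londoño Álvarez recently proved complete rules for rank-1 gluings and for clique unions of generalized combinatorial TLNs (gCTLNs), and observed numerically that attractors often compose in the same way. We show that neither rule extends to attractors. Any smooth flow on a compact trapping set can be simulated, to any accuracy and after slowing time, by a rank-1 gluing of components with at most two neurons. Each component converges globally in isolation, and the glued network has exactly one fixed point, which is stable. The component size is optimal, since nondegenerate rank-1 gluings of single neurons always converge. The same universality holds for gCTLN clique unions of copies of three fixed graphs with at most five nodes. In both families, the one fixed point predicted by the gluing rule can coexist with any number of other attracting sets, or with a horseshoe.

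**Relevance to life sciences.** The modules of a rank-1 gluing communicate through one pooled inhibitory signal. Our construction shows that this bottleneck need not limit the collective dynamics, even when the modules are tiny, provided there are many of them and their weights are suitably tuned.

**Mathematical content.** We store variables in the amplitudes of oscillations of the pooled signal. Neurons near threshold mix these oscillations. We show that the averaged amplitude equations can approximate any vector field.

## 1. Introduction

How much of a modular network's behavior can be read from its modules? For the fixed points of TLNs there are exact answers. Rules for unions of graphs were established for combinatorial TLNs (CTLNs) in [1, 2]. Londoño Álvarez [3] extended them to the gCTLNs of [4], and determined all fixed point supports of rank-1 gluings with arbitrary components.

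Much of the appeal of these rules lies in their apparent control over attractors. In the simulations of [3], the attractors of a rank-1 gluing are assembled from local ones, and clique unions display "fusion" attractors. That paper presents these observations as empirical and leaves their proof open. Attractor lattices do compose for direct products of flows [5], but a gluing has feedback between its components.

Fixed points are known not to determine attractors in unrestricted networks. Numerical exceptions for CTLNs appear in [6]. Sabău [7] certified a limit cycle coexisting with a unique stable fixed point, using excitatory weights and nonuniform inputs. In other models, coupling stable units can produce oscillations [8] or chaos [9].

The closest universality theorems allow much richer couplings than a rank-1 gluing of small components. Hopfield-type networks with freely chosen connectivity approximate arbitrary flows [10, 11]. Rank-$d$ connectivity suffices for $d$-dimensional flows [12]. A fixed circuit can also be made universal by freely chosen nonlinear feedback [13].

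Here the connectivity is inhibitory, the input is uniform, and the weight matrix is a rank-one matrix plus diagonal blocks of size at most two. We prove that this class is already universal in every dimension, even when all components converge and the global fixed point is unique and stable. Thus the rank-1 and clique union theorems of [3] cannot be improved from fixed points to attractors without further hypotheses.

**Roadmap.** Section 2 states the results. Section 3 develops one construction and applies it to both families. Section 4 discusses its limits.

---

**Box 1. Context on the mathematical methods**

One scalar signal can carry many variables if each has its own frequency. When weak nonlinearities act on these oscillations, only resonant terms influence the amplitudes over long times. Averaging makes this precise.

**Further reading.** For averaging, see [14]. The use of frequencies to create effective connections through a common medium is an idea of Hoppensteadt and Izhikevich [15], who impose the connections by external forcing. Our networks are autonomous. For the realization of vector fields, a method pioneered by Poláčik, see [11].

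---

## 2. Results

A TLN $(W,\theta)$ is the system
$$\dot x=-x+[Wx+\theta\mathbf 1]_+,\qquad x\in\mathbb R^n_{\ge0},\quad\theta>0.$$
The entries of $Wx+\theta\mathbf 1$ are the neurons' *inputs*. All our networks are *competitive*: $W_{ij}\le0$ and $W_{ii}=0$. Changing $\theta$ only rescales $x$. A TLN is *nondegenerate* if every principal submatrix of $I-W$ is nonsingular, and remains so when any one column is replaced by $\mathbf 1$.

Following [3], $W$ is a *rank-1 gluing* of its diagonal blocks $W_1,\dots,W_N$ if there is a vector $g\ge0$ such that $W_{ij}=-g_j$ whenever $i$ and $j$ lie in different components.

We call a TLN *convergent* if all trajectories tend to one fixed point, at which no input vanishes and the Jacobian is Hurwitz (all eigenvalues have negative real part).

### 2.1 Attractor compositionality

Consider the rank-1 gluing
$$W=\begin{pmatrix}0&-0.9&-0.9\\0&0&-0.9\\-4&-0.5&0\end{pmatrix}$$
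of the convergent components $\{1,2\}$ and $\{3\}$. By Lemma 1 below, it has a single fixed point, with full support. The polynomial $\det(\lambda I-W)=\lambda^3-4.05\lambda+3.24$ has a root below $-2$. Its roots sum to zero, so another has real part above $1$. The fixed point is therefore unstable.

To measure how far the dynamics can depart from those of the components, we use the following notion.

**Definition 1.** A *target* $(f,K)$ consists of a smooth, compactly supported vector field $f$ on $\mathbb R^d$, with flow $\varphi_t$, and a nonempty compact set $K$ with $\varphi_1(K)\subset\operatorname{int}K$.

A system with evolution $\Phi_t$ on a state space $\mathcal X$ *simulates $(f,K)$ to accuracy $\kappa$* if there are a compact set $U\subset\mathcal X$, a time $\tau>0$ and a continuous readout $\pi:\mathcal X\to\mathbb R^d$ such that:

1. $\pi(U)=K$, and $\pi\circ\iota=\mathrm{id}_K$ for some continuous $\iota:K\to U$;
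2. $\Phi_\tau(U)\subset\operatorname{int}U$, with the interior taken in $\mathcal X$;
3. $|\pi(\Phi_{t\tau}x)-\varphi_t(\pi x)|<\kappa$ for all $x\in U$ and $t\in[0,1]$.

Condition 2 lets us apply condition 3 repeatedly, so the simulation never expires. By compactness and Gronwall's inequality, all three conditions survive sufficiently small perturbations of the simulating vector field.

### 2.2 Main theorem: rank-1 gluings

**Theorem 1 (universality).** *For every target $(f,K)$ and every $\kappa>0$, there is a nondegenerate competitive TLN that is a rank-1 gluing of components with at most two neurons, such that:*

*(a) every component is convergent;*

*(b) the network has exactly one fixed point, which is asymptotically stable and is supported on the union of the local supports;*

*(c) the network simulates $(f,K)$ to accuracy $\kappa$.*

The number of components depends on the target and the accuracy. Their size cannot be reduced, by the classical energy argument for symmetrizable networks [16, 17].

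**Proposition 1.** *In a nondegenerate competitive rank-1 gluing of single neurons, every trajectory converges to a fixed point.*

### 2.3 Application to graph-based TLNs

A gCTLN on a directed graph has parameters $0<\varepsilon_j<1$ and $\delta_j>0$. Its off-diagonal weights are $W_{ij}=-1+\varepsilon_j$ if $j\to i$, and $W_{ij}=-1-\delta_j$ otherwise. A *clique union* contains every edge between distinct components, so it is a rank-1 gluing with $g_j=1-\varepsilon_j$.

Let $G_5$ be the graph on five nodes whose only missing edges are
$$1\not\to2,\quad2\not\to3,\quad3\not\to1,\quad1\not\to4,\quad3\not\to5,\quad4\not\to5.$$

**Theorem 2 (universality of clique unions).** *For every target $(f,K)$ and every $\kappa>0$, conclusions (a)–(c) hold for some nondegenerate gCTLN on a clique union of single nodes, directed 3-cycles and copies of $G_5$.*

An *attracting set* is a nonempty compact invariant set that uniformly attracts a neighborhood.

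**Corollary 1.** *Each of the families in Theorems 1 and 2 contains networks satisfying (a) and (b) with either of the following properties.*

*(i) There are at least $M$ pairwise disjoint attracting sets containing no fixed point, for any prescribed $M$.*

*(ii) There is a horseshoe. That is, there are disjoint compact sets $\Sigma_0,\Sigma_1$ and a continuous map on their union, advancing each point along its trajectory by a time in $[3\tau/4,5\tau/4]$, under which every infinite binary sequence is the itinerary of some point.*

## 3. Proofs

After some background, we describe the components we need (Section 3.2), design the amplitude equations (Section 3.3), and build a network that follows them (Section 3.4). Sections 3.5 and 3.6 supply the components for each theorem.

### 3.1 Technical background

From now on, a component comes with its outgoing weights $g_\ell$. Put
$$z=\theta-g^\top x,\qquad D_\ell=-I+W_\ell+\mathbf 1g_\ell^\top.$$
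While all inputs in component $\ell$ are positive, it obeys
$$\dot x_\ell=D_\ell x_\ell+z\mathbf 1.\tag{1}$$

Call a component *admissible* if it is convergent, $g_\ell>0$, and its fixed point $\bar x_\ell$ at $\theta=1$ satisfies $g_\ell^\top\bar x_\ell<1$. The last inequality says that the local fixed point "dies" in the sense of [3]. Set
$$u_\ell=\bar x_\ell/(1-g_\ell^\top\bar x_\ell).$$
If $\bar x_\ell$ has full support, then $D_\ell u_\ell=-\mathbf 1$.

Admissibility is open among competitive components. Indeed, at $\theta=1$ every trajectory enters the box $[0,2]^n$. This compact box is carried in bounded time into a small Lyapunov neighborhood of $\bar x_\ell$, and that neighborhood persists under perturbation.

The next lemma is a case of [3, Theorem 2], with coordinates added.

**Lemma 1.** *A rank-1 gluing of admissible components has exactly one fixed point. It is given by $x_\ell=z^*u_\ell$, where $z^*=\theta/(1+\sum_\ell g_\ell^\top u_\ell)$.*

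*Proof.* At a fixed point, component $\ell$ receives the uniform drive $\theta_\ell=z+g_\ell^\top x_\ell$. Hence $x_\ell=[\theta_\ell]_+\bar x_\ell$ and $z=\theta_\ell-[\theta_\ell]_+g_\ell^\top\bar x_\ell$. If $z\le0$, then all $\theta_\ell\le0$, so $x=0$ and $z=\theta>0$, a contradiction. Thus $z>0$ and $x_\ell=zu_\ell$. The definition of $z$ forces $z=z^*$, and this value gives a fixed point. ∎

We need two tests for convergence. The first is the diagonal stability criterion of Forti and Tesi [18].

**Lemma 2.** *Let $\bar x$ be a fixed point of a competitive TLN $(W,1)$ at which no input vanishes. Put $H=I-W$, and suppose $PH+H^\top P$ is positive definite. The network is convergent in either of the following cases:*

*(a) $P$ is a positive diagonal matrix;*

*(b) $n=3$, all $W_{ij}\ge-2$, all $\bar x_i\ge1/4$, and $P$ is symmetric with $\|P-I\|\le c_0$, where $c_0\in(0,1)$ is an absolute constant.*

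*Proof.* We may assume $x\in[0,2]^n$. Put
$$y=Wx+\mathbf 1,\quad\bar y=W\bar x+\mathbf 1,\quad\xi=y-\bar y,\quad\chi=[y]_+-\bar x.$$
Then $\dot\xi=-\xi+W\chi$ and $\chi_i\xi_i\ge\chi_i^2$. Let $V_i=\int_{\bar y_i}^{y_i}([s]_+-\bar x_i)\,ds$.

In case (a), $V=\sum_iP_{ii}V_i$ satisfies $\dot V\le-\chi^\top PH\chi$.

In case (b), write $y^-=[-y]_+$, so that $\xi=\chi-y^-$ and $\dot\xi=-H\chi+y^-$. For $V=\sum_iV_i+\frac12\xi^\top(P-I)\xi$ we obtain
$$\dot V=-\chi^\top PH\chi-\bar x^\top y^-+(y^-)^\top(P-I)(\chi+H\chi-y^-).$$
The vector $\chi+H\chi-y^-$ is bounded by an absolute constant. For small $c_0$, the second term therefore absorbs the third.

In both cases $V$ is bounded, so $\chi\in L^2(0,\infty)$. Since $\dot x=-(x-\bar x)+\chi$, we get $x\to\bar x$. Lyapunov's matrix criterion, applied on the support of $\bar x$, shows that the Jacobian is Hurwitz. ∎

*Proof of Proposition 1.* The matrix $\operatorname{diag}(g)(I-W)$ is symmetric. Let $V=\frac12x^\top\operatorname{diag}(g)(I-W)x-\theta g^\top x$, and let $y$ be the vector of inputs. Then
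$$\dot V=\sum_ig_i(x_i-y_i)([y_i]_+-x_i)\le-\sum_ig_i\dot x_i^2.$$
The neurons with $g_i>0$ form an autonomous subnetwork with bounded trajectories and finitely many fixed points. It converges by LaSalle's principle. The remaining neurons have convergent inputs, so they converge too. ∎

### 3.2 Resonators, filters and sensors

**Definition 2.** A *resonator* of frequency $\omega>0$ is a family of admissible components with full support, depending smoothly on a complex parameter $\zeta$ near $\mathrm i\omega$. We require $D$ to have simple eigenvalues $\zeta,\bar\zeta$, with all other eigenvalues in the open left half-plane.

The matrix determinant lemma gives
$$1+g^\top(sI-D)^{-1}\mathbf 1=\frac{\det(sI+I-W)}{\det(sI-D)}.$$
Since $W-I$ is Hurwitz, this function has a nonzero residue $R(\zeta)$ at $s=\zeta$ when $\zeta$ is near $\mathrm i\omega$.

**Definition 3.** A *filter family* consists of admissible components with full support and Hurwitz $D$, indexed by $\mu$ in an open interval $\mathcal I\subset(0,1)$, together with real vectors $c=c(\mu)$. We require
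$$G(s,\mu):=1+c^\top(sI-D)^{-1}\mathbf 1=\alpha(s)-\beta(s)\frac{\mu}{s+\mu}.\tag{2}$$
Here $\alpha,\beta$ are real rational functions, independent of $\mu$ and without poles in $\operatorname{Re}s\ge0$, with $\alpha(0)=\beta(0)>0$.

A filter is enlarged by a *sensor* as follows. Take $h\ne0$, $w>0$ and a small $\eta>0$. Let $c'$ be the multiple of the last coordinate vector with $c'^\top u=1$. The sensor is a new neuron that receives weights $-g+c-\eta hc'$ from the filter, and sends weight $-\eta w$ to every other neuron, inside or outside its component. We require the enlarged component to be competitive and to have a positive diagonal $P$ as in Lemma 2(a), for all sufficiently small $\eta$.

The enlarged component is then admissible. Indeed, $G(0,\mu)=0$ gives $c^\top u=-1$. By (1), there is a fixed point with filter rates $zu$ and sensor rate $z[-\eta h]_+/(1-\eta w)$, where $z>0$ is determined by $z+g^\top x=1$. No input vanishes there, so Lemma 2 applies.

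Both main theorems will follow from one statement.

**Theorem 3.** *Suppose we have a filter family and resonators of all sufficiently small frequencies. For every target and every $\kappa>0$, some rank-1 gluing of resonators, filters with sensors, and single neurons with $0<g_j<1$ satisfies (a)–(c). All its components are admissible, and these properties persist under small changes of the component and outgoing weights that keep the network competitive.*

### 3.3 The amplitude equations

Fix $(f,K)$ and $\kappa$. We first reduce to a Hopfield-type system, by the standard argument of [10, 11].

**Lemma 3.** *For some $m$ and some real $m\times m$ matrix $J$, the system*
$$\dot v_p=-v_p+\sum_{q=1}^mJ_{pq}e^{v_q}\tag{3}$$
*simulates $(f,K)$ to accuracy $\kappa$, with $\tau=1$.*

*Proof.* By Stone–Weierstrass, $f(y)+y$ is uniformly approximated on a large ball by a function $Qe^{Py}$, with the exponential taken entrywise. Adding terms with zero coefficients, we may assume that the $m\times d$ matrix $P$ has a left inverse $P^+$.

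Put $J=PQ$, and write $v=Py+v'$ with $v'\in\ker P^+$. Then (3) becomes
$$\dot y=-y+Qe^{Py+v'},\qquad\dot v'=-v'.$$
Take the readout $\pi_1=P^+$, the section $y\mapsto Py$, and $U_1=\{Py+v':y\in K,\ |v'|\le r\}$. Gronwall's inequality gives the claim when $r$ and the approximation error are small. ∎

We now assign frequencies. Choose $\omega_*>0$ so that, for all $0<\omega<\omega_*$, a resonator exists and
$$\beta(\mathrm i\omega)\ne0,\qquad\alpha(\mathrm i\omega)\ne\tfrac12\beta(\mathrm i\omega).\tag{4}$$
Choose rationally independent numbers $0<\omega_1<\dots<\omega_m<\omega_*/2$. The set of *modes* is
$$\mathcal M=\{e_p:1\le p\le m\}\cup\{e_p\pm e_q:p>q\}\subset\mathbb Z^m.$$
We call the $e_p$ *main* modes, and abbreviate the subscript $e_p$ to $p$. The others are *auxiliary*. The frequencies $\omega_k=\sum_pk_p\omega_p$, for $k\in\mathcal M$, are distinct and lie in $(0,\omega_*)$. Put $s_k=\mathrm i\omega_k$.

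By (4), we can fix $\mu_0\in\mathcal I$ with $G(s_k,\mu_0)\ne0$ for all $k$. For $a\in\mathbb C^{\mathcal M}$ and $\vartheta\in\mathbb T^m$, define
$$G_k(\mu)=\frac{G(s_k,\mu)}{G(s_k,\mu_0)},\qquad Z_\mu(a,\vartheta)=2\operatorname{Re}\sum_{k\in\mathcal M}G_k(\mu)a_ke^{\mathrm ik\cdot\vartheta}.$$
Given nonzero complex constants $E_k$ and a real function $\psi$, define the vector field
$$V_k^{\mu,\psi}(a)=E_k\int_{\mathbb T^m}\psi(Z_\mu(a,\vartheta))\,e^{-\mathrm ik\cdot\vartheta}\,d\vartheta,$$
where the measure has total mass one. The torus acts on amplitudes by $a_k\mapsto e^{\mathrm ik\cdot\vartheta}a_k$.

Call $E$ *generic* if, for every $p>q$, writing $\pm$ for $e_p\pm e_q$,
$$\det\begin{pmatrix}\operatorname{Im}(E_pE_+)&\operatorname{Im}(E_pE_-)\\ \operatorname{Im}(E_qE_+)&\operatorname{Im}(\overline{E_q}E_-)\end{pmatrix}\ne0.\tag{5}$$

Every filter responds to all frequencies at once. The next lemma shows that a combination of filters can nevertheless act on each main amplitude separately. Let $\mathcal C$ be the set of convex functions $\psi\ge0$ with $\psi(0)=0$.

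**Lemma 4.** *Given real polynomials $P_1,\dots,P_m$ in one variable, there is a finite sum $V$ of fields $V^{\mu,\psi}$, with $\psi\in\mathcal C$, such that*
$$2\operatorname{Re}(V_p(a)/a_p)=P_p(|a_p|^2)$$
*whenever the auxiliary amplitudes vanish and $a_p\ne0$.*

*Proof.* Set the auxiliary amplitudes to zero and put $\rho_p=|a_p|^2$. For $\psi(y)=y^{2r+1}$, the multinomial theorem gives
$$2\operatorname{Re}\frac{V_p^{\mu,\psi}}{a_p}=(E_pG_p+\overline{E_p}\,\overline{G_p})\;\Pi_p(G_1\overline{G_1}\rho_1,\dots,G_m\overline{G_m}\rho_m).\tag{6}$$
Here $\Pi_p$ is homogeneous of degree $r$, and every monomial of that degree has a positive coefficient.

Regard (6) as an $m$-tuple of polynomials in $\rho$. Both $G_p$ and $\overline{G_p}$ extend from real $\mu$ to rational functions, with poles only at $-s_p$ and $s_p$ respectively. By (2) and (4), $G_p$ has a simple pole at $\mu=-s_p$, and $\overline{G_p}(-s_p)\ne0$. At that point, entry $p$ of the tuple has a pole of order $r+1$, whose leading coefficient is a nonzero multiple of $\rho_p^r$. Every other entry has a pole of order at most $r$.

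Suppose a real linear functional annihilates these tuples for all $\mu\in\mathcal I$. Its complexification annihilates the whole rational function, and hence its leading coefficient at $-s_p$. So it annihilates $\rho_p^re_p$. It follows that $\rho_p^re_p$ is a real linear combination of the tuples (6).

Finally, either sign can be produced within $\mathcal C$, because
$$2[\pm y]_+^{2r+1}=|y|^{2r+1}\pm y^{2r+1}.$$
The even term contributes nothing to $V_p$: shifting all angles by $\pi$ negates both $Z_\mu$ and $e^{-\mathrm i\vartheta_p}$. ∎

The auxiliary modes will supply the couplings between different main modes.

**Lemma 5.** *Let $E$ be generic. There are constants $\lambda_k\in\mathbb C$ and finitely many triples $(\mu_j,h_j,w_j)$, with $\mu_j\in\mathcal I$, $h_j\ne0$ and $w_j>0$, such that*
$$\dot a_k=\lambda_ka_k+\sum_jw_jV_k^{\mu_j,[\,\cdot\,-h_j]_+}(a)\tag{7}$$
*simulates $(f,K)$ to accuracy $\kappa$. The simulation has $\tau=1$, and its set $U_2$ and readout $\pi_2$ are invariant under the torus action. Moreover, for all $k$,*
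$$\operatorname{Re}\Big(\lambda_k+E_k\sum_{j:h_j<0}w_jG_k(\mu_j)\Big)<0.\tag{8}$$

*Proof.* **Step 1: couplings.** Write $a_{-k}=\overline{a_k}$. Let $Q=V^{\mu_0,\psi}$ with $\psi(y)=y^2/2$. Expanding the square gives
$$Q_p=E_p\sum_{q\ne p}\big(a_{e_p+e_q}\overline{a_q}+a_{e_p-e_q}a_q\big).$$
For $k=e_p\pm e_q$, it gives $Q_k=E_ka_pa_{\pm e_q}$ plus terms quadratic in the auxiliary amplitudes.

For each $p>q$, choose $b_\pm=1+\mathrm it_\pm$, with $t_\pm$ real, so that
$$\begin{aligned}J_{pq}&=2\operatorname{Re}\big(E_p(b_+E_++b_-E_-)\big),\\ J_{qp}&=2\operatorname{Re}\big(E_q(b_+E_++\overline{b_-E_-})\big).\end{aligned}\tag{9}$$
This is a linear system for $(t_+,t_-)$ whose matrix is $-2$ times the matrix in (5), so it has a solution.

**Step 2: diagonal terms.** Let $\Omega$ be a compact box whose interior contains all trajectories of (3) from $U_1$ up to time $1$. Choose polynomials $P_p$ such that $P_p(e^{v_p})$ is uniformly close to $2-v_p+J_{pp}e^{v_p}$ on $\Omega$. Let $V$ be the field given by Lemma 4.

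**Step 3: fast auxiliary modes.** For large $\Gamma$, consider
$$\dot a_k=\Lambda_ka_k+\Gamma Q_k(a)+V_k(a),\tag{10}$$
where $\Lambda_k=-1$ for main modes and $\Lambda_k=-\Gamma^2/b_k$ for auxiliary modes. All $\Lambda_k$ have negative real part. Put
$$v_p=\log|a_p|^2,\qquad\Delta_k=\Gamma a_k-b_kE_ka_pa_{\pm e_q}\quad(k=e_p\pm e_q).$$
While $v\in\Omega$ and all $|\Delta_k|\le1$, the auxiliary amplitudes are $O(1/\Gamma)$ and $\dot a_p=O(1)$. Since $V$ is locally Lipschitz, (9) and (10) give
$$\dot\Delta_k=-\frac{\Gamma^2}{b_k}\Delta_k+O(\Gamma),$$
$$\dot v_p=-2+P_p(e^{v_p})+\sum_{q\ne p}J_{pq}e^{v_q}+O\big(\max_k|\Delta_k|+\Gamma^{-1}\big).$$
The implied constants do not depend on $\Gamma$.

Fix a small $r>0$, and then take $\Gamma$ large. The first equation points strictly inward wherever $|\Delta_k|=r$. Within $|\Delta_k|\le r$, the second is as close to (3) as we wish. Thus solutions starting in
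$$U_2=\{a:v\in U_1,\ |\Delta_k|\le r\text{ for all auxiliary }k\}$$
keep $v\in\Omega$ up to time $1$, and (10) simulates the target with $\pi_2(a)=\pi_1(v)$. To define $\pi_2$ everywhere, truncate the logarithms below the range of $\Omega$. A section is obtained from that of Lemma 3 by setting $a_p=e^{v_p/2}$ and $\Delta=0$. Both $v$ and $|\Delta_k|$ are invariant under the torus.

**Step 4: thresholds.** Every $\psi\in\mathcal C$ is uniformly approximated on compact intervals by nonnegative combinations of $[y-h]_+$ and $[-y-h]_+$ with $h>0$. Make this replacement in (10), accurately enough to preserve the simulation. Now substitute
$$[-y-h]_+=[y+h]_+-y-h.$$
A constant function contributes nothing to $V^{\mu,\psi}_k$, and the function $y$ contributes $E_kG_k(\mu)a_k$. The resulting system has the form (7), and the expression in parentheses in (8) equals $\Lambda_k$. ∎

### 3.4 Proof of Theorem 3: assembling the network

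We first build a linear *backbone* that carries the modes. We then attach the sensors and average.

#### 3.4.1 The backbone

Take one resonator for each frequency $\omega_k$, and let $R_k\ne0$ be its residue at $\zeta=s_k$. Fix $2|\mathcal M|$ distinct numbers $\nu_i\in(0,1)$. For positive integers $n_i$, set
$$B(s)=\sum_in_i\frac{1-\nu_i}{s+\nu_i},\qquad E_k=\frac{R_k\,G(s_k,\mu_0)}{(1+s_k)B(s_k)^2}.\tag{11}$$
Note that $\operatorname{Re}B(s)>0$ for $\operatorname{Re}s\ge0$.

We claim that some choice of the $n_i$ makes $E$ generic. Allow the $n_i$ to be real. The real-linear map $(n_i)\mapsto(B(s_k))_k$ is bijective, because a numerator of degree less than $2|\mathcal M|$ vanishing at every $\pm s_k$ is zero. Multiplying $E_k$ by $|B(s_k)|^4$ does not affect condition (5), and turns its determinant into a polynomial in the $n_i$. The rescaled $E_k$ take arbitrary values, and $E_p=E_+=1$, $E_q=E_-=\mathrm i$ gives determinant $-1$. So these finitely many polynomials are nonzero, and some positive integer vector avoids all their zeros.

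Fix such a vector and apply Lemma 5. For a large integer $L$, the backbone is the rank-1 gluing of:

- the resonators, with parameters $\zeta_k$ to be chosen;
- one filter with parameter $\mu_j$ for each $j$;
- $Ln_i$ single neurons with outgoing weight parameter $g=1-\nu_i$, for each $i$.

Let $g$, $u$ and the block diagonal matrix $D$ now refer to the whole backbone. Its Jacobian is $A=D-\mathbf 1g^\top$. Define
$$C_jX=-g^\top X+c(\mu_j)^\top X_j,$$
where $X_j$ is the restriction of $X$ to filter $j$.

**Lemma 6.** *For all large $L$, there are parameters $\zeta_k$, smooth in $\eta$ near $0$, for which $A$ has the simple eigenvalues $s_k+\eta\lambda_k$ and their conjugates. Its other eigenvalues have negative real part. At $\eta=0$, there are right and left eigenvectors $r_k,\ell_k$ with*
$$\ell_kr_k=1,\qquad C_jr_k=G_k(\mu_j),\qquad E_k^L:=-\frac{L^2\ell_k\mathbf 1}{1+s_k}\longrightarrow E_k\quad(L\to\infty).$$

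*Proof.* We have $\det(sI-A)=\det(sI-D)F(s)$, where
$$F(s)=1+g^\top(sI-D)^{-1}\mathbf 1=LB(s)+F_1(s).$$
The function $F_1$ collects the constant $1$ and the terms from the resonators and filters. Let $\chi(s)$ be the characteristic polynomial of those blocks of $D$, and let $\Pi(s)=\prod_i(s+\nu_i)$. Apart from the factors $(s+\nu_i)^{Ln_i-1}$ and the constant $L$, the characteristic polynomial of $A$ is
$$\chi\,\Pi B+L^{-1}\Pi\,\chi F_1.\tag{12}$$

Require (12) to vanish at every $s_k+\eta\lambda_k$. At $L^{-1}=\eta=0$, the choice $\zeta_k=s_k$ solves these equations. There, the $k$th equation is $(s_k-\zeta_k)$ times a nonvanishing smooth factor. The real derivative with respect to $(\zeta_k)$ is therefore invertible. The implicit function theorem gives a solution that is smooth in $(L^{-1},\eta)$.

The second polynomial in (12) is monic and has degree one more than the first, whose leading coefficient is positive. Thus one root tends to $-\infty$ as $L\to\infty$, and the others tend to the roots of $\chi\,\Pi B$. At $\eta=0$ these are the simple roots $\pm s_k$ and points of the open left half-plane. This proves the spectral claims for large $L$ and small $\eta$.

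Now take $\eta=0$. Since $F$ has a nonzero residue at the simple eigenvalue $\zeta_k$ of $D$, the number $\zeta_k$ is not an eigenvalue of $A$. Hence $s_k\ne\zeta_k$ and $F(s_k)=0$. The vectors
$$r_k=\frac{(s_kI-D)^{-1}\mathbf 1}{G(s_k,\mu_0)},\qquad\ell_k=-\frac{G(s_k,\mu_0)}{F'(s_k)}\,g^\top(s_kI-D)^{-1}$$
are eigenvectors satisfying the first two identities, and $\ell_k\mathbf 1=G(s_k,\mu_0)/F'(s_k)$.

Near $s_k$, the function $F$ equals $LB(s)+R(\zeta_k)/(s-\zeta_k)$ plus a uniformly bounded holomorphic term. The equation $F(s_k)=0$ gives $R(\zeta_k)/(s_k-\zeta_k)=-LB(s_k)+O(1)$. Hence
$$F'(s_k)/L^2\longrightarrow-B(s_k)^2/R_k.$$
Comparison with (11) gives $E_k^L\to E_k$. ∎

Fix $L$ so large that the conclusions of Lemma 5 remain true when $E_k$ is replaced by $E_k^L$, with all other data unchanged. From now on, (7) and (8) refer to these constants. Only $\eta$ remains to be chosen.

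#### 3.4.2 Adding the sensors

Attach to filter $j$ a sensor with parameters $h_j$, $L^2w_j$ and $\eta$. For small $\eta>0$ every component is admissible. This gives (a), and Lemma 1 gives the uniqueness and support claims in (b).

Normalize $\theta=1+g^\top u$. Write the backbone rates as $u+\eta X$ and the sensor rates as $\eta Y_j$. Then
$$z=1-\eta g^\top X-\eta^2L^2w^\top Y.$$
On bounded sets of $(X,Y)$, the backbone inputs are $u+O(\eta)>0$. Using (1) and $c^\top u=-1$ in each filter, the network equations become
$$\dot X=AX-\eta L^2(w^\top Y)\mathbf 1,\qquad\dot Y_j=-Y_j+[C_jX-h_j+O(\eta)]_+.\tag{13}$$
The last error term is $\eta$ times a linear function of $(X,Y)$ with bounded coefficients.

**Stability.** By Lemma 1, the fixed point has $X=O(\eta)$. Sensor $j$ has positive input there if $h_j<0$, and negative input if $h_j>0$. At $\eta=0$, the corresponding Jacobian is block triangular with diagonal blocks $A$ and $-I$.

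Its simple eigenvalue $s_k$ has left eigenvector $(\ell_k,0)$ and right eigenvector $(r_k,y)$. Here $y_j=G_k(\mu_j)/(1+s_k)$ for $h_j<0$, and $y_j=0$ otherwise. The derivative of this eigenvalue with respect to $\eta$ is therefore
$$\lambda_k+E_k^L\sum_{j:h_j<0}w_jG_k(\mu_j).$$
By (8), the Jacobian is Hurwitz for small $\eta>0$. This proves (b).

**Averaging.** Continue $r_k$ and $\ell_k$ smoothly in $\eta$, keeping $\ell_kr_k=1$. Write
$$X=2\operatorname{Re}\sum_k(\ell_kX)r_k+X_{\rm s},$$
with $X_{\rm s}$ in the complementary invariant subspace of $A$. Choose $Y_*$ larger than $1+|Z_{\mu_j}(a,\vartheta)|+|h_j|$ for all $j$ and $\vartheta$, and all $a$ reached from $U_2$ by (7) up to time $1$. Define
$$U=\{(X,Y):(\ell_kX)_k\in U_2,\ |X_{\rm s}|\le1,\ 0\le Y_j\le Y_*\},$$
and let $\pi(X,Y)=\pi_2((\ell_kX)_k)$. For small $\eta$, all rates in $U$ are nonnegative. The section of Lemma 5 lifts to $U$ by setting $X_{\rm s}=0$ and $Y=0$.

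All estimates below are uniform over initial states in $U$ and times $0\le t\le1/\eta$. On this interval $\|e^{At}\|$ is bounded independently of $\eta$. Thus solutions of (13) satisfy
$$|X(t)|\le C+C\eta\int_0^t|Y|,\qquad\sup_{[0,t]}|Y|\le C\Big(1+\sup_{[0,t]}|X|\Big).$$
Gronwall's inequality bounds $X$ and $Y$ uniformly. So (13) describes the network throughout the interval. Variation of constants also gives $X_{\rm s}(t)=O(e^{-\sigma t}+\eta)$, for a fixed $\sigma>0$.

Set $a_k(t)=e^{-s_kt}\ell_kX(t)$ and $\omega=(\omega_1,\dots,\omega_m)$. Lemma 6 gives
$$\dot a_k=\eta\lambda_ka_k+\eta E_k^L(1+s_k)e^{-s_kt}w^\top Y+O(\eta^2),$$
$$C_jX=Z_{\mu_j}(a(t),\omega t)+O(e^{-\sigma t}+\eta).$$
We eliminate $Y$ using the identity
$$(1+s_k)e^{-s_kt}Y_j=e^{-s_kt}(\dot Y_j+Y_j)-\frac{d}{dt}\big(e^{-s_kt}Y_j\big).$$
Integration yields
$$a_k(t)=a_k(0)+\eta\int_0^t\Big(\lambda_ka_k+E_k^L\sum_jw_j[Z_{\mu_j}(a,\omega t')-h_j]_+e^{-s_kt'}\Big)dt'+O(\eta),\tag{14}$$
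where $a=a(t')$ in the integrand.

The $\omega_p$ are rationally independent. For fixed $a$, the mean of the integrand over an interval of length $T$ therefore tends to the right side of (7) as $T\to\infty$. The convergence is uniform in the position of the interval and in bounded $a$.

Split the integral into intervals of length $T=\eta^{-1/2}$. On each, $a$ changes by $O(\eta^{1/2})$. We may thus replace the integrand in (14) by the right side of (7), at a total cost of $o(1)$. By Gronwall's inequality, $a(t/\eta)$ differs by $o(1)$ from the solution of (7) with the same initial value, uniformly for $t\in[0,1]$.

The vectors $a(t)$ and $(\ell_kX(t))_k$ differ by the torus action, which preserves $U_2$ and $\pi_2$. Hence condition 3 of Definition 1 holds with $\tau=1/\eta$, and $(\ell_kX(\tau))_k\in\operatorname{int}U_2$. Also $|X_{\rm s}(\tau)|<1$. Solving the second equation of (13) by variation of constants gives $Y_j(\tau)\le Y_*-1+o(1)$. Thus $\Phi_\tau(U)\subset\operatorname{int}U$, which proves (c).

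Admissibility and simulation are open conditions. So is the Hurwitz property at a fixed point with no vanishing input, while uniqueness persists by Lemma 1. This completes the proof of Theorem 3. ∎

### 3.5 Proof of Theorem 1: rank-1 gluings

**Resonators.** For $\zeta$ near $\mathrm i\omega$, with $0<\omega<1/2$, take
$$g=\big(\tfrac32+2\operatorname{Re}\zeta,\ \tfrac12\big)^\top,\qquad W=\begin{pmatrix}0&-b\\0&0\end{pmatrix},\qquad b=\frac{|1+\zeta|^2}{g_1}<1.$$
This feedforward component is convergent, with $\bar x=(1-b,1)$ and $g^\top\bar x=1-|\zeta|^2<1$. The matrix $D+I$ has trace $2+2\operatorname{Re}\zeta$ and determinant $|1+\zeta|^2$. So $D$ has eigenvalues $\zeta$ and $\bar\zeta$.

**Filters.** For $\mu\in(0,1)$, take a single neuron with $g=1-\mu$ and $c=-\mu$. Then $D=-\mu$, and (2) holds with $\alpha=\beta=1$. With its sensor, the component has
$$I-W=\begin{pmatrix}1&\eta w\\1+\eta\mu h&1\end{pmatrix}.$$
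The symmetric part is positive definite for small $\eta$, as Definition 3 requires.

Theorem 3 now gives (a)–(c). Each determinant in the definition of nondegeneracy is a polynomial in the outgoing weights and the nonzero internal weights. It equals $1$ when all these variables vanish, so it is a nonzero polynomial. An arbitrarily small perturbation therefore makes the gluing nondegenerate. ∎

### 3.6 Proof of Theorem 2: clique unions

Put $d_j=\varepsilon_j+\delta_j$. In a component of a clique union, $D_{jj}=-\varepsilon_j$. For $i\ne j$, we have $D_{ij}=-d_j$ if $j\not\to i$, and $D_{ij}=0$ otherwise. Any values with $0<\varepsilon_j<1$ and $d_j>\varepsilon_j$ are allowed. Let $S$ be the $3\times3$ cyclic shift, $Se_j=e_{j+1}$.

**Resonators.** Take the 3-cycle with missing edges $j\not\to j+1$. Put $\varepsilon=t(1,1,b)$ and $d_1=d_2=d_3=t\rho$. The characteristic polynomial of $D/t$ is $(s+1)^2(s+b)+\rho^3$. At
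$$\rho=\rho_b:=\big(2(1+b)^2\big)^{1/3},$$
it factors as $(s+2+b)(s^2+1+2b)$. Thus $D$ has one negative eigenvalue and the pair $\pm\mathrm it\sqrt{1+2b}$.

The derivative with respect to $\rho$ of the root $s=\mathrm i\sqrt{1+2b}$ is $-3\rho^2/(2s(s+2+b))$, which has nonzero real part. So the eigenvalue $\zeta$ of $D$ is a smooth local coordinate on the $(t,\rho)$-plane. Since admissibility is open, it remains to find one $b$ for which the component at $\rho=\rho_b$ is admissible, with full support, for all small $t$.

Write $H=I-W=\mathbf 1\mathbf 1^\top+tH_1$, where
$$H_1=\operatorname{diag}(1,1,b)+\rho_bS-\mathbf 1(1,1,b).$$
The compression of $H_1$ to $\mathbf 1^\perp$ has trace $(4+2b)/3-\rho_b$. This is positive for $b\ne1$, by the arithmetic–geometric mean inequality applied to $2,\ 1+b,\ 1+b$.

At $b=1$, the compression has eigenvalues $\pm\mathrm i\sqrt3$ and orthogonal eigenvectors. For $b\ne1$ close to $1$, it therefore has distinct conjugate eigenvalues $\sigma_\pm$ with positive real part, and nearly orthogonal eigenvectors.

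As $t\to0$, first-order perturbation theory shows that $H$ has eigenvalues $3+O(t)$ and $t\sigma_\pm+o(t)$. Its eigenvectors tend to $\mathbf 1$ and to those of the compression. Let $T$ be a matrix of unit eigenvectors, with the complex ones chosen as a conjugate pair. Then $P=(TT^*)^{-1}$ is real and symmetric, and $PH+H^\top P$ is positive definite. Taking $b$ close to $1$, and then $t$ small, gives $\|P-I\|\le c_0$.

The vector $u=-D^{-1}\mathbf 1$ has $tu$ close to $\mathbf 1/3$. So $\bar x=u/(1+g^\top u)$ is a fixed point close to $\mathbf 1/3$, with $g^\top\bar x<1$. Lemma 2(b) proves admissibility. The constraints on $\varepsilon_j$ and $d_j$ hold because $t$ is small and $(b,\rho_b)$ is close to $(1,2)$.

**Filters.** Use nodes $1,\dots,4$ of $G_5$ as the filter and node $5$ as its sensor. Set
$$\varepsilon_1=\varepsilon_2=\varepsilon_3=\varepsilon,\qquad\varepsilon_4=\mu,\qquad(d_1,d_2,d_3)=\varepsilon\big(\tfrac32,2,\tfrac32\big),$$
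and take $c=-(0,0,d_3,\tfrac{10}7\mu)^\top$. Solving $Du=-\mathbf 1$ gives
$$u=\Big(\frac5{11\varepsilon},\ \frac7{22\varepsilon},\ \frac4{11\varepsilon},\ \frac7{22\mu}\Big)^\top>0.$$
Let $X(s)=(sI-D)^{-1}\mathbf 1$. Its first three entries do not depend on $\mu$, and $X_4=(1-d_1X_1)/(s+\mu)$. Hence (2) holds with
$$\alpha=1-d_3X_3,\qquad\beta=\tfrac{10}7(1-d_1X_1),\qquad\alpha(0)=\beta(0)=\tfrac5{11}.$$
Attaching the sensor gives exactly the gCTLN on $G_5$ with
$$\varepsilon_5=1-\eta w,\qquad d_4=\tfrac{10}7\mu+\eta h/u_4>\mu.$$
The value of $\delta_5$ is irrelevant.

In the limit $\varepsilon=\mu=1$, $\eta=0$, the matrix $I-W$ is block triangular. Two of its diagonal blocks equal $1$. The third is diagonally similar to $I+(9/2)^{1/3}S$, whose symmetric part is positive definite because $(9/2)^{1/3}<2$. A further positive diagonal similarity makes the off-diagonal blocks arbitrarily small. So there is a positive diagonal $P$ as in Lemma 2(a).

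This $P$ also works at nearby parameters, and its restriction works for the filter alone. In the same limit, $-D$ is the leading $4\times4$ block of $I-W$, so $D$ is Hurwitz nearby. Fix $\varepsilon<1$ and an interval $\mathcal I\subset(0,1)$, both close enough to $1$. The filter has the positive fixed point $u/(1+g^\top u)$ and is admissible. All requirements of Definition 3 hold.

Theorem 3 now gives a clique union satisfying (a)–(c). Nondegeneracy follows as in Section 3.5, using the variables $1-\varepsilon_j$ and $1+\delta_j$. ∎

### 3.7 Proof of Corollary 1: attracting sets and horseshoes

(i) Take $d=1$, and let $K$ be a union of $M+1$ disjoint closed intervals $K_j$, with $f$ pointing inward at their endpoints. For small $\kappa$, the disjoint compact sets $U_j=U\cap\pi^{-1}(K_j)$ satisfy $\Phi_\tau(U_j)\subset\operatorname{int}U_j$.

Let $\mathcal A_j=\bigcap_{r\ge0}\Phi_{r\tau}(U_j)$, the maximal $\Phi_\tau$-invariant subset of $U_j$. For small $t>0$, the set $\Phi_t(\mathcal A_j)$ is $\Phi_\tau$-invariant and lies in $U_j$, so it lies in $\mathcal A_j$. Thus each $\mathcal A_j$ is an attracting set for the flow. At most one contains the fixed point.

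(ii) We use the path-crossing argument for topological horseshoes [19]. Take Smale's horseshoe diffeomorphism $h$ of a disc containing $Q=[-1,1]^2$ in its interior. It has two disjoint closed horizontal strips $Q_0,Q_1\subset Q$ that map into $|y_1|<1$. One horizontal edge of each strip maps into $y_2<-1$, and the other into $y_2>1$. Suspend $h$ in a solid torus in $\mathbb R^3$, with return time $1$. Extend the vector field to a target for which $K$ is a large ball.

The compact set $\widehat U=\bigcup_{0\le t\le\tau}\Phi_t(U)$ is forward invariant. By repeated use of Definition 1, its condition 3 holds on $\widehat U$ for $t\in[0,2]$, with error $C\kappa$, where $C$ depends only on $f$. Define
$$\Sigma=\{x\in\widehat U:\pi x=\varphi_\sigma(y),\ y\in Q,\ |\sigma|\le\tfrac14\}.$$
Let $\Sigma_i$ be the part with $y\in Q_i$, and put $\Psi(x)=\Phi_{(1-\sigma)\tau}(x)$. The coordinates $(y,\sigma)$ of $\pi(\Psi x)$ are within $O(\kappa)$ of $(h(y),0)$.

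Call a path in $\Sigma$ from $y_2=-1$ to $y_2=1$ a *crossing*. The section $\iota$ provides one. For small $\kappa$ and either $i$, every crossing has a subpath in $\Sigma_i$ whose image under $\Psi$ is a crossing, up to orientation. Any binary sequence therefore selects nested nonempty compact subintervals of the first path. A point in their intersection has that itinerary. ∎

## 4. Discussion

For the networks constructed here, the gluing rules of [3] give the simplest possible answer: one fixed point in each component and one in the whole network. Adding global convergence of the components and stability of the glued fixed point still leaves room for approximations of arbitrary dynamics. For rank-1 gluings, the change from guaranteed convergence to universality occurs between components of one and two neurons.

**On the scope of the construction.** The simulation is approximate and slow, and its readout discards the oscillation phases. We do not claim a conjugacy with the target. Our examples form open sets within their families, but these sets may be very small, and we give no bound on the number of components. The results therefore do not conflict with the simulations in [3]. They show that a theorem explaining those simulations needs additional assumptions, for instance on the coupling strengths.

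**Open questions.** Theorem 2 uses neuron-specific parameters and does not impose the traditional CTLN restriction $\varepsilon<\delta/(1+\delta)$. Are clique unions of bounded components still universal under that restriction, or with uniform parameters? What is the smallest component size in Theorem 2? Finally, how many disjoint attracting sets can a rank-1 gluing of $N$ convergent two-neuron components have?
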